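# Certifying Trained Encoders with Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with concentrated features tend to generalize, and $k$-variance margin bounds explain this when the encoder is fixed before the data are drawn. In practice, the encoder is fitted to the same data. We determine exactly which encoder classes still admit such bounds. Concentration of training and unlabeled features certifies generalization if and only if the class cannot collapse every labeling of arbitrarily large sets into two tight clusters. In that case, with $m$ samples, the bound holds for $k$ of order $\sqrt m$ up to logarithms, and this exponent is optimal. A one-sided version of the condition characterizes when training features alone suffice. For one trained layer followed by any Lipschitz network, the bound holds with leading constant $1+\epsilon$ and with $k$ equal, up to logarithms, to $m$ divided by the dimension of a single unit. This last result needs no assumption on the width, the weights or the data distribution.

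## 1 Introduction

A long-standing goal of deep learning theory is a quantity that can be computed from a trained network and that both bounds and tracks its test error. Many norm-based measures track it poorly [12], while measures of feature geometry have been more successful. Chuang et al. [6] gave one of these a theoretical basis. They bound the generalization gap by the $k$-variance of the features [19], the expected cost of matching two independent samples of size $k$, and show that the resulting normalized margin ranks trained networks well.

As they point out, their theorem concerns a fixed encoder. The features measured in practice are learned from the sample, and the difference can be decisive. A flexible encoder may send all training inputs to one point and all other inputs to another. Both feature clouds are then perfectly concentrated, and nothing has been learned. An experiment in [6] suggests why this may not happen: a network fitted to random labels classified its training set perfectly, yet its features were visibly less concentrated. Fitting arbitrary labels appears to be easier than clustering them.

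In this work, we prove that the inability to cluster arbitrary labels is exactly the condition under which $k$-variance bounds survive training. The price of training is a smaller value of $k$. Our contributions are as follows.

- We introduce the *collapse dimension* $v$ of an encoder class. Its finiteness is necessary and sufficient for a $k$-variance bound computed on training and unlabeled features, and it allows $k\approx\sqrt{m/v}$.
- We show that a one-sided analogue, the *isolation dimension* $v$, characterizes bounds computed on training features alone, and allows $k\approx m/v$.
- For a trained layer of arbitrary width whose units have dimension $v$, we obtain $k\approx m/v$ with constant $1+\epsilon$. For ReLU layers, unlabeled data cannot be dispensed with.

Here $\approx$ hides logarithms. Up to these, the first and third values of $k$ are optimal.

## 2 Related Work

**Transport-based Generalization Bounds.** The convergence of empirical measures in Wasserstein distance is well studied for a fixed metric [7, 21]. Uniform results are known for special families, such as projections of fixed rank under a transport inequality [15]. The approach of [6] has been extended to transductive learning on graphs by Park et al. [18], who also take Lipschitz constants over observed pairs, as we do. Other recent representation-level bounds condition on the trained model or use held-out points [9, 22]. These generalization bounds have no term for the encoder class. Our results describe what is required when the encoder is chosen from the sample being measured.

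**Neural Collapse and Compression.** Training often collapses each class to a point in feature space [17], but this need not carry over to test data [11]. Galanti et al. [8] give conditions under which it does. Compression and distillation bounds [10, 20], and bounds using unlabeled data [13], certify a network by comparing it with a simpler one. These are all sufficient conditions. To our knowledge, a necessary and sufficient condition for feature concentration to certify generalization has not been given. Ours is a geometric form of the random-label test [23], and its analysis uses the theory of partial concept classes [1].

## 3 Optimal Transport and $k$-Variance

For probability measures $\nu,\nu'$ on a metric space, $\mathcal W_1(\nu,\nu')$ is the least expected distance under a coupling. By duality, it equals the supremum of $\int g\,d(\nu-\nu')$ over $1$-Lipschitz $g$. We write $\mu_A$ for the empirical measure of a tuple $A$.

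**Definition 1 ($k$-variance [6, 19]).** $\operatorname{Var}_k(\nu)=\mathbb E\,\mathcal W_1(\mu_A,\mu_{A'})$, where $A,A'\sim\nu^k$ are independent.

The $k$-variance is nonincreasing in $k$, so a larger $k$ gives a stronger bound. We use three elementary facts.

**Lemma 2.** *For finitely supported $\nu,\nu'$:*

1. *Some $k$-tuple $A$ of atoms of $\nu$ satisfies $\mathcal W_1(\nu,\mu_A)\le\operatorname{Var}_k(\nu)$.*
2. *$\operatorname{Var}_k(\nu')\le\operatorname{Var}_k(\nu)+2\mathcal W_1(\nu,\nu')$.*
3. *$\operatorname{Var}_1(\nu)\le k\operatorname{Var}_k(\nu)$.*

The first follows from Jensen's inequality by averaging over $A'$. For the second, draw the samples from an optimal coupling. The third follows from Jensen's inequality by averaging over all but the first entries of $A$ and $A'$.

## 4 Generalization Bounds for Trained Encoders

Let $\mu$ be a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. An encoder $\phi$ maps $\mathcal X$ into a metric space, which may depend on $\phi$. We write $d_\phi(x,x')$ for the distance between $\phi(x)$ and $\phi(x')$. A head $f=(f_y)_{y\in\mathcal Y}$ has margin
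$$\rho_f(z,y)=f_y(z)-\max_{y'\ne y}f_{y'}(z).$$
The risk is $R_\mu(f\circ\phi)=\Pr[\rho_f(\phi(x),y)\le0]$, and $\hat R_\gamma(f\circ\phi)$ is the fraction of training points with margin at most $\gamma$.

Let $S,U\sim\mu^m$ be independent, with $m\ge2$. A *learning rule* maps $S$ to an encoder $\phi\in\Phi$, an arbitrary head $f$, and a margin $\gamma>0$. The labels of $U$ are never observed. Put
$$V_k(\phi,S)=\operatorname{Var}_k(\phi_\#\mu_S),\qquad V_k(\phi,U)=\operatorname{Var}_k(\phi_\#\mu_U).$$
Neither quantity uses labels. Let $L>0$ satisfy
$$|\rho_f(\phi(x),y)-\rho_f(\phi(x'),y)|\le L\,d_\phi(x,x')\qquad\text{for all }y\text{ and all inputs }x,x'\text{ in }S\cup U.$$
A global Lipschitz constant of the margins is always a valid choice.

Throughout, $\delta\in(0,\frac12]$ and $\epsilon\in(0,1]$. The letter $K$ denotes sufficiently large absolute constants, and $K_\lambda$ denotes constants depending only on $\lambda$. We set $\bar v=v+\log(1/\delta)$ and $\xi=K\sqrt{\log(1/\delta)/m}$. We make the usual measurability assumptions.

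### 4.1 Collapse and Isolation

For finite $T_0,T_1\subseteq\mathcal X$, let $\operatorname{sep}_\phi(T_0,T_1)$ be the least $d_\phi$-distance between the two sets, or $\infty$ if one is empty.

**Definition 3.** Let $\lambda\ge1$ and $\eta\ge0$. The encoder $\phi$ *collapses* $(T_0,T_1)$ if
$$\operatorname{sep}_\phi(T_0,T_1)>\lambda\max\{\operatorname{diam}_\phi T_0,\ \operatorname{diam}_\phi T_1\}+\eta.$$
It *isolates* $(T_0,T_1)$ if $\operatorname{sep}_\phi(T_0,T_1)>\lambda\operatorname{diam}_\phi T_1+\eta$. The *collapse dimension* $\operatorname{cdim}_{\lambda,\eta}(\Phi)$ is the supremum of $|T|$ over finite sets $T$ such that every partition $(T_0,T_1)$ of $T$ is collapsed by some $\phi\in\Phi$. The *isolation dimension* $\operatorname{idim}_{\lambda,\eta}(\Phi)$ is defined in the same way. We omit $\eta$ when it is zero.

With $\eta=0$, both dimensions are invariant under rescaling the features. A positive $\eta$ is useful for norm-constrained classes.

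### 4.2 Margin Bounds with $k$-Variance

**Theorem 4 (Training and unlabeled features).** *Let $v=\operatorname{cdim}_{\lambda,\eta}(\Phi)<\infty$ and*
$$1\le k\le\frac{\epsilon^2}{K\lambda^2\log^2m}\sqrt{\frac m{\bar v}}.$$
*Put $B(\phi)=(1+\epsilon)\big[(2\lambda+3)\big(V_k(\phi,S)+V_k(\phi,U)\big)+2\eta\big]$. For every $\mu$ and every learning rule, with probability at least $1-\delta$,*
$$\mathcal W_1(\phi_\#\mu_S,\phi_\#\mu_U)\le B(\phi)\quad\text{for all }\phi\in\Phi,\tag{1}$$
*and the output of the rule satisfies*
$$R_\mu(f\circ\phi)\le\hat R_\gamma(f\circ\phi)+\frac L\gamma B(\phi)+\xi.\tag{2}$$

The right side of (1) examines each sample separately. The theorem says that if both feature clouds are concentrated, they must be concentrated at the same places and with the same weights. No boundedness or moment assumption is needed, and the number of classes does not appear.

We sketch the proof here and give it in full in the appendix. Given two centers, deciding which one a point is very close to is a partial concept, from a class of VC dimension at most $v$. A tournament among such tests encodes an approximate Voronoi partition with $j$ cells in about $j^2v$ bits, however complicated the encoder is. We chain these partitions over $j=1,2,4,\dots$ up to order $k$. A quantization inequality bounds each increment of the chain by the $k$-variance. An adaptive truncation ensures that each outlier is paid for only once.

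The stronger dimension removes the need for unlabeled data.

**Theorem 5 (Training features only).** *Let $v=\operatorname{idim}_{\lambda,\eta}(\Phi)<\infty$ and $1\le k\le m/(K_\lambda\bar v\log^5m)$. For every $\mu$ and every learning rule, with probability at least $1-\delta$,*
$$R_\mu(f\circ\phi)\le\hat R_\gamma(f\circ\phi)+K_\lambda\frac L\gamma\big(V_k(\phi,S)+\eta\big)+K_\lambda\frac{\bar v\log^3m}{m}+\xi,$$
*where $L$ is a global Lipschitz constant of the margins.*

### 4.3 Necessity and a Dichotomy

**Theorem 6.** *Suppose $\operatorname{cdim}_{\lambda,\eta}(\Phi)=\infty$. For every $m$ and $\zeta\in(0,1)$, there are a binary classification problem and a learning rule, with globally $1$-Lipschitz margins, such that with probability at least $1-\zeta$,*
$$\hat R_\gamma=0,\qquad R_\mu\ge1-\zeta,\qquad\tfrac\lambda2\big(V_k(\phi,S)+V_k(\phi,U)\big)+\eta<\gamma\quad\text{for all }k.$$
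*If instead $\operatorname{idim}_{\lambda,\eta}(\Phi)=\infty$, the same holds with the last inequality replaced by $\lambda V_k(\phi,S)+\eta<\gamma$.*

Call $\Phi$ *certifiable* if there are a constant $\Lambda$, integers $k=k(m)\ge1$ and numbers $\xi_m\to0$ with the following property. For all large $m$, every classification problem and every learning rule, with probability at least $1/2$,
$$R_\mu\le\hat R_\gamma+\Lambda\frac L\gamma\big(V_k(\phi,S)+V_k(\phi,U)\big)+\xi_m,$$
where $L$ is a global Lipschitz constant. Call $\Phi$ *train-certifiable* if this holds without the term $V_k(\phi,U)$.

**Corollary 7 (Dichotomy).** *Let $\Phi$ be any encoder class.*

1. *$\Phi$ is certifiable if and only if $\operatorname{cdim}_\lambda(\Phi)<\infty$ for some $\lambda$. One can then take $k$ of order $\sqrt m/\log^2m$.*
2. *$\Phi$ is train-certifiable if and only if $\operatorname{idim}_\lambda(\Phi)<\infty$ for some $\lambda$. One can then take $k$ of order $m/\log^5m$.*

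Sufficiency is Theorems 4 and 5. For necessity, apply Theorem 6 with $\lambda=\max\{1,4\Lambda\}$ and $\zeta=1/4$, which would force $3/4\le1/2+\xi_m$.

In particular, a class that admits the bound with $k=1$, which measures only the mean distance between features, automatically admits it with $k$ nearly $\sqrt m$. The constant is also determined up to an absolute factor. Finite collapse dimension at $\lambda$ permits every $\Lambda>2\lambda+3$, while infinite dimension excludes every $\Lambda<\lambda/2$.

## 5 Measuring Generalization with a Wide Layer

The first layer of a network is one of the two encoders evaluated in [6]. We now treat a single layer of unrestricted width, with the rest of the network as the head.

Let $\mathcal H$ be a class of *units*, each a map from $\mathcal X$ to a Euclidean space. Define
$$\operatorname{Layer}(\mathcal H)=\{(a_1h_1,\dots,a_ph_p):\ p\in\mathbb N,\ a_i\ge0,\ h_i\in\mathcal H\},$$
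with the Euclidean metric on features. The *unit dimension* of $\mathcal H$ is the VC dimension of the sets
$$\{(x,x',t):\ a\|h(x)-h(x')\|>t\},\qquad a\ge0,\ h\in\mathcal H.$$

**Theorem 8 (Arbitrary width).** *Let $\mathcal H$ have unit dimension at most $v$, where $v\ge1$, and let $\Phi=\operatorname{Layer}(\mathcal H)$. If*
$$1\le k\le\frac{\epsilon^6\,m}{K\bar v\log^4m},$$
*then for every $\mu$ and every learning rule, (1) and (2) hold with probability at least $1-\delta$ for*
$$B(\phi)=(1+\epsilon)\big(V_k(\phi,S)+V_k(\phi,U)\big).$$

For linear or ReLU units on $\mathbb R^{d_0}$, membership in the sets above is decided by a constant number of inequalities that are affine in the parameters. Counting cells of a hyperplane arrangement gives $v=O(d_0)$. For ReLU convolutions with $s$ weights per filter and $q$ positions, the same count gives $v=O(s+\log q)$, for any number of channels. A unit may also be a whole ReLU subnetwork with $W$ weights and depth $\ell$, in which case $v=O(W\ell\log W)$ by [3].

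Every data-dependent term in (2) can be evaluated from the observed features, because $L$ is needed only on the $2m$ observed inputs. The proofs also apply to any function of $(\phi(x),y)$ with the same sign as $\rho_f$. They therefore cover the gradient-normalized margin used in [6]. That margin can be discontinuous for ReLU heads, but its Lipschitz constant on the observed inputs is finite.

## 6 Analysis: The Price of Training

### 6.1 Optimality of $k$

**Proposition 9.** *Let $v,m\ge1$. In each case below, there are a distribution and a learning rule with $L=1$ and $\gamma=1/2$ such that, almost surely, $\hat R_\gamma=0$, $R_\mu\ge1/2$, and*
$$\max\{V_k(\phi,S),\ V_k(\phi,U),\ \operatorname{Var}_k(\phi_\#\mu)\}\le\sqrt{j/k}\quad\text{for all }k.$$

1. *$\Phi$ is a certain class, independent of $m$, with $\operatorname{cdim}_1(\Phi)\le2v+2$, and $j=\lceil\sqrt{2m/v}\rceil$.*
2. *$\Phi$ is the class of ReLU layers on $\mathbb R^{v+2}$, and $j=\lceil2m/v\rceil$.*

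A bound with constant $\Lambda$ therefore requires $k=O(\Lambda^2j)$ for large $m$. Hence the dependence of $k$ on $m$ and $v$ in Theorems 4 and 8 is optimal up to logarithms.

In the second case, the fixed-encoder term $\frac L\gamma\operatorname{Var}_m(\phi_\#\mu)$ is $O(v^{-1/2})$ for all $m\ge v$, while the risk stays at least $1/2$. For large $v$, no additive correction that vanishes with $m$ can extend the fixed-encoder bound to a trained ReLU layer.

### 6.2 Both Samples Are Needed

Take a large finite set $T$ on the unit circle. For each $x\in T$, some ReLU unit equals $1$ at $x$ and $0$ on the rest of $T$. The units indexed by a subset $T_0$ map $T_0$ to orthonormal vectors and $T\setminus T_0$ to the origin. Thus ReLU layers have infinite isolation dimension for every $\lambda$. They are certifiable but not train-certifiable.

Now draw inputs uniformly from $T$, with $|T|\gg m^2$, and let $T_0$ consist of the points outside $S$. With high probability, the left side of (1) equals $1$, while $V_k(\phi,S)=0$ and $V_k(\phi,U)\le\sqrt2$. So $V_k(\phi,U)$ cannot be dropped from Theorem 8, and its constant cannot be lowered below $1/\sqrt2$. Taking $T_0$ to be the training inputs shows that $V_k(\phi,S)$ cannot be dropped either.

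### 6.3 Deep Encoders

Two unconstrained ReLU layers of unbounded width can interpolate any labels exactly. Their collapse dimension is infinite, so any $k$-variance guarantee for them must use a restriction on the class, the rule or the distribution. The next result gives two restrictions that suffice.

**Proposition 10.**

1. *Suppose the features lie in Hilbert spaces. Then $\operatorname{cdim}_{2,\eta}(\Phi)$ is at most the supremum of the sizes of sets shattered with margin greater than $\eta/2$ by the probes $x\mapsto\langle w,\phi(x)\rangle+b$, where $\|w\|\le1$, $b\in\mathbb R$ and $\phi\in\Phi$.*
2. *If $\Psi$ consists of maps of bi-Lipschitz distortion at most $\beta$, then $\operatorname{cdim}_{\beta\lambda}(\Psi\circ\Phi)\le\operatorname{cdim}_\lambda(\Phi)$. The same holds for $\operatorname{idim}$.*

By the first part, a margin capacity bound for scalar linear probes yields a $k$-variance bound for every Lipschitz head. By the second, a certifiable encoder remains certifiable when followed by an invertible network of bounded distortion, whatever its depth or number of parameters.

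## 7 Conclusion

We have characterized the encoder classes for which $k$-variance margin bounds remain valid after training, and determined how large $k$ can be up to logarithms. The results are theoretical. We have not optimized constants or logarithms, and the bounds inherit the slow decay of the $k$-variance for high-dimensional features. Natural next questions are (1) whether the logarithms in Theorem 8 are necessary, (2) which architectures allow $k$ between $\sqrt m$ and $m$, and (3) whether the encoders reached by gradient training have small collapse dimension.

## References

[1] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[2] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist., 2006.

[3] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

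[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] C. Boutsidis, M. Mahoney, P. Drineas. Unsupervised feature selection for the $k$-means clustering problem. NeurIPS, 2009.

[6] C.-Y. Chuang, Y. Mroueh, K. Greenewald, A. Torralba, S. Jegelka. Measuring generalization with optimal transport. NeurIPS, 2021.

[7] R. Dudley. The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist., 1969.

[8] T. Galanti, A. György, M. Hutter. On the role of neural collapse in transfer learning. ICLR, 2022.

[9] N. Göring, S. Zhang, B. DeMoss, A. Louis. Escaping parameter space: tight generalization bounds via representation quality. arXiv:2610.23729.

[10] D. Hsu, Z. Ji, M. Telgarsky, L. Wang. Generalization bounds via distillation. ICLR, 2021.

[11] L. Hui, M. Belkin, P. Nakkiran. Limitations of neural collapse for understanding generalization in deep learning. arXiv:2202.08384.

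[12] Y. Jiang, B. Neyshabur, H. Mobahi, D. Krishnan, S. Bengio. Fantastic generalization measures and where to find them. ICLR, 2020.

[13] M. Kääriäinen. Generalization error bounds using unlabeled data. COLT, 2005.

[14] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[15] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. Bernoulli, 2022.

[16] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab., 1987.

[17] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[18] M. Park et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257.

[19] J. Solomon, K. Greenewald, H. Nagaraja. $k$-Variance: a clustered notion of variance. arXiv:2012.06958.

[20] T. Suzuki, H. Abe, T. Nishimura. Compression based bound for non-compressed network. ICLR, 2020.

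[21] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli, 2019.

[22] J. Yu et al. Understanding generalization from embedding dimension and distributional convergence. arXiv:2601.22756.

[23] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.

## Appendix A: Proofs

We write $\lesssim$ for inequality up to an absolute constant. Each upper bound intersects a bounded number of events of probability at least $1-\delta$. Dividing $\delta$ by that number affects only the constants.

### A.1 The Pooled Sample

Let $n=2m$. Generate $(S,U)$ by drawing $m$ independent pairs from $\mu^2$ and tossing a fair coin for each pair to decide which member goes to $S$. Let $Z$ index the $n$ points, and let $y_z$ be the label of $z$. We condition on these points. An object is *fixed* if it does not depend on the coins.

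Let $P,P_S,P_U$ be the uniform measures on $Z,S,U$. For $g:Z\to\mathbb R$, put $\Delta g=P_Sg-P_Ug$ and $\|g\|=(Pg^2)^{1/2}$. We always have $|\Delta g|\le2P|g|$. For a fixed finite class $\mathcal G$, Hoeffding's inequality [4] and a union bound give, with probability at least $1-\delta$,
$$|\Delta g|\le\|g\|\sqrt{8\log(2|\mathcal G|/\delta)/m}\qquad\text{for all }g\in\mathcal G.\tag{3}$$

### A.2 The $k$-Variance Controls Quantization

For a finitely supported $\nu$ on a pseudometric space, let $e_j^2$ be the minimum of $\int d(x,C)^2\,d\nu$ over sets $C$ of at most $j$ atoms.

**Lemma 11.** *If every atom of $\nu$ has mass at least $1/(4k)$, then $e_j^2\lesssim(k/j)\operatorname{Var}_k(\nu)^2$ for all $j\ge1$.*

*Proof.* Put $w=\sqrt k\operatorname{Var}_k(\nu)$ and $\Gamma=\max_jje_j^2<\infty$. We may assume $w>0$. Fix $j$ and set $t=3w/j$.

We use a greedy selection in the style of Mettu and Plaxton [14]. For each atom $x$, let $r_x$ be the least $r$ with $r^2\nu(\bar B(x,r))\ge t^2$, where $\bar B$ denotes a closed ball. Scan the atoms by increasing $r_x$, and keep $x$ if it is farther than $4r_x$ from all atoms kept so far. The kept set $C$ satisfies $d(x,C)\le4r_x$ for all atoms $x$, and $d(c,c')>4\max(r_c,r_{c'})$ for distinct $c,c'\in C$.

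*Size of $C$.* The functions $\psi_c(x)=\min\{r_c,(2r_c-d(x,c))_+\}$ are $1$-Lipschitz and have disjoint supports. If $x,x'$ lie in the supports of $\psi_c,\psi_{c'}$ with $c\ne c'$, then $\psi_c(x)+\psi_{c'}(x')\le d(x,x')$. Every signed sum of the $\psi_c$ is therefore $1$-Lipschitz, and
$$k\operatorname{Var}_k(\nu)\ge\sum_{c\in C}\mathbb E|Y_c|,\qquad Y_c=\sum_{i=1}^k\big(\psi_c(X_i)-\psi_c(X_i')\big),$$
where the $X_i,X_i'$ are independent with law $\nu$.

For all but at most one $c$, the support of $\psi_c$ has mass at most $1/2$. For such $c$, the variance $\sigma^2$ of one summand satisfies
$$\sigma^2\ge r_c^2\,\nu(\bar B(c,r_c))\ge\max\{t^2,\ r_c^2/(4k)\}.$$
Hence $\mathbb EY_c^4\le kr_c^2\sigma^2+3k^2\sigma^4\le7k^2\sigma^4$. By Hölder's inequality,
$$\mathbb E|Y_c|\ge(\mathbb EY_c^2)^{3/2}(\mathbb EY_c^4)^{-1/2}\ge t\sqrt{k/7}.$$
Thus $|C|\le1+\sqrt7w/t<1+j$, which means $|C|\le j$.

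*Cost of $C$.* Take a set attaining $e_i$. Consider one of its Voronoi cells, with center $c$, mass $p>0$ and mean squared distance $s^2$ to $c$. By Markov's inequality, $\bar B(c,\sqrt2s)$ has mass at least $p/2$. For $x$ in the cell, this gives
$$r_x\le\max\{d(x,c)+\sqrt2s,\ t\sqrt{2/p}\},\qquad\text{so}\qquad r_x^2\le2d(x,c)^2+4s^2+2t^2/p.$$
Summing over cells yields $\int r_x^2\,d\nu\le6e_i^2+2it^2$. Therefore $e_j^2\le96\Gamma/i+32it^2$. Taking $i=192j$ gives $je_j^2\le\Gamma/2+O(w^2)$. Maximizing over $j$ proves $\Gamma\lesssim w^2$. ∎

### A.3 Chaining Approximate Voronoi Partitions

**Definition 12.** Let $\kappa\ge1$. A fixed family $\mathcal D$ of pseudometrics on $Z$ has *$(\kappa,\eta,Q)$-codes* if, for each $j\le4k$, there is a fixed set $\Pi_j$ of maps $Z\to Z$ with $\log|\Pi_j|\le jQ$ and the following property. For every $d\in\mathcal D$ and every nonempty $C\subseteq Z$ with $|C|\le j$, some $\pi\in\Pi_j$ takes values in $C$ and satisfies
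$$d(z,\pi z)\le\kappa\,d(z,C)+\eta+n^{-4}\operatorname{diam}_dZ\qquad\text{for all }z\in Z.$$

Call $G:Z\times\mathcal Y\to\mathbb R$ *admissible* for $d$ if each $G(\cdot,y)$ is $1$-Lipschitz and each row $G(z,\cdot)$ has at most one nonzero entry. Below, transport distances are taken with respect to $d$, and $D=\mathcal W_1(P_S,P_U)$.

**Proposition 13.** *Suppose $\mathcal D$ has $(\kappa,\eta,Q)$-codes, $Q\ge\log(n/\delta)$, $\alpha\in(0,1]$, and*
$$kQ\log^2n\le\alpha^4m.\tag{4}$$
*With probability at least $1-\delta$, the following holds for all $d\in\mathcal D$, all $A\in Z^{2k}$ and all admissible $G$. For some $c_0\in Z$, the function $g(z)=G(z,y_z)-G(c_0,y_z)$ satisfies*
$$|\Delta g|\le B_A:=2\kappa\,Pd(\cdot,A)+2\eta+K_0\kappa\alpha M,$$
*where $M=\operatorname{Var}_k(P_S)+\mathcal W_1(P,\mu_A)+D+\eta$ and $K_0\ge1$ is absolute.*

*Proof.* Condition (4) implies $k\le m$ and $\alpha\ge1/n$. If $M=0$, then $d\equiv0$ and $g\equiv0$. Otherwise, divide $d$, $\eta$ and $G$ by $M$, so that $M=1$. The same sets $\Pi_j$ serve after this rescaling.

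By Lemma 2(3), $\operatorname{diam}S\le km^2/2$. Every point of $U$ lies within $mD\le m$ of $S$. Hence $\operatorname{diam}Z\le n^3$.

*Step 1: centers.* Let $z^*$ be a nearest point of $A$ to $z$. Let $\nu$ be the average of $\mu_A$ and the law of $z^*$ under $P$. Its atoms have mass at least $1/(4k)$. Since $Pd(\cdot,A)\le\mathcal W_1(P,\mu_A)$, we have $\mathcal W_1(\nu,P_S)\le\mathcal W_1(P,\mu_A)+D/2$. Lemma 2(2) then gives $\operatorname{Var}_k(\nu)\le2$.

Put $J=\lceil\log_2(2k)\rceil\lesssim\log n$. By Lemma 11, there are sets $C_l\subseteq A$ for $0\le l\le J$, with $|C_l|\le2^l$ and $C_J=A$, such that $s_l(z)=d(z^*,C_l)$ satisfies
$$Ps_l^2\lesssim k2^{-l},\qquad s_J=0.$$
Write $C_0=\{c_0\}$, and choose $\pi_l\in\Pi_{2^l}$ for $C_l$. Let $g_l(z)$ be $G(\pi_lz,y_z)-G(c_0,y_z)$, rounded toward zero to a multiple of $1/n$. Then $g_0=0$ and
$$|g-g_l|\le\kappa(b+s_l),\qquad b:=d(\cdot,A)+(\eta+2/n)/\kappa,\qquad Pb\le2.\tag{5}$$

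*Step 2: truncation.* We stop the chain adaptively, following Ossiander [16]. Put $a_l=Jk/(\alpha^22^l)$. Let $\tau(z)$ be the largest $l\le J$ such that $|g_i(z)-g_{i-1}(z)|\le\kappa a_i$ for all $1\le i\le l$. Then
$$g_\tau=\sum_{l=1}^Jh_l,\qquad h_l=(g_l-g_{l-1})\mathbf 1\{\tau\ge l\}.$$

The function $g_l$ is determined by $\pi_l$ and by at most $2^l$ rounded rows $G(c,\cdot)-G(c_0,\cdot)$, restricted to the at most $n$ labels present in $Z$. Each row has at most two nonzero entries, which are multiples of $1/n$ bounded by $n^3$. So each row has $n^{O(1)}$ possible values. Since $h_l$ is determined by $g_0,\dots,g_l$, it lies in a fixed class of log-cardinality $O(2^lQ)$.

Apply (3) to this class with failure probability $2^{-l}\delta$. With probability at least $1-\delta$, simultaneously for all $d,A,G$ and $l$,
$$|\Delta h_l|\lesssim\|h_l\|\sqrt{2^lQ/m}.$$

*Step 3: increments.* Put $w_l=s_{l-1}+s_l$. By (5), $|h_l|\le\kappa(\min\{a_l,2b\}+w_l)$. Step 1 gives $\sum_l2^{l/2}\|w_l\|\lesssim J\sqrt k$.

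Because the $a_l$ form a geometric sequence, $\sum_l\min\{a_l,x\}^2/a_l\le4x$ for all $x\ge0$. By Cauchy–Schwarz,
$$\sum_l2^{l/2}\|\min\{a_l,2b\}\|\le\sqrt J\Big(\frac{Jk}{\alpha^2}\,P\sum_l\frac{\min\{a_l,2b\}^2}{a_l}\Big)^{1/2}\le\frac{4J\sqrt k}{\alpha}.$$
Together with (4), this yields $|\Delta g_\tau|\lesssim\kappa(J/\alpha)\sqrt{kQ/m}\lesssim\kappa\alpha$.

*Step 4: remainder.* If $\tau(z)=l-1<J$, then $a_l<2b+w_l$ at $z$. So either $w_l\le\alpha b$ or $a_l<3w_l/\alpha$. In both cases,
$$s_\tau\le w_l\le\alpha b+\frac{3w_l^2}{\alpha a_l}.$$
Since $s_J=0$, it follows that
$$Ps_\tau\le\alpha Pb+\sum_{l=1}^J\frac{3Pw_l^2}{\alpha a_l}\lesssim\alpha.$$
By (5),
$$|\Delta(g-g_\tau)|\le2\kappa(Pb+Ps_\tau)\le2\kappa Pd(\cdot,A)+2\eta+O(\kappa\alpha).$$
Adding the bound from Step 3 completes the proof. ∎

### A.4 From Codes to Generalization Bounds

We record three consequences of Proposition 13. Each holds simultaneously for all $A$.

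**Transport.** Apply the proposition with all labels replaced by a single label. Every $1$-Lipschitz function is then admissible, and $\Delta$ annihilates constants. By duality,
$$D\le B_A.\tag{6}$$

**Margins.** Apply the proposition with the true labels and
$$G(z,y)=\min\{\rho_f(\phi(z),y)_+,\ \gamma\}/L.$$
At most one label has positive margin. Hence $G$ is admissible both for $d_\phi$ and for $\min\{d_\phi,\gamma/L\}$. We use whichever of these belongs to $\mathcal D$.

The loss $1-(L/\gamma)G(z,y_z)$ lies between $\mathbf 1\{\rho_f\le0\}$ and $\mathbf 1\{\rho_f\le\gamma\}$. The row $(L/\gamma)G(c_0,\cdot)$ has at most one nonzero entry, which lies in $[0,1]$. The error rate on $U$ is therefore at most
$$\hat R_\gamma+\frac L\gamma B_A+\max_y|\Delta\mathbf 1\{y_z=y\}|.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality for the labels of $S$ and of $U$, the last term is $O(\sqrt{\log(1/\delta)/m})$ with probability at least $1-\delta$. Since $f\circ\phi$ is independent of $U$, Hoeffding's inequality bounds $R_\mu$ by the error rate on $U$ plus a term of the same order. Thus
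$$R_\mu\le\hat R_\gamma+\frac L\gamma B_A+\xi.\tag{7}$$

**Choice of centers.** Let $u=\operatorname{Var}_k(P_S)+\operatorname{Var}_k(P_U)$. Take $A$ to be the concatenation of the tuples that Lemma 2(1) provides for $P_S$ and $P_U$. Then $Pd(\cdot,A)\le\mathcal W_1(P,\mu_A)\le u/2$. With $\alpha=\epsilon/(4K_0\kappa)$, inequality (6) gives
$$B_A\le\kappa u+2\eta+\tfrac\epsilon4(2u+\eta+B_A).$$
Since $(1+\epsilon/2)/(1-\epsilon/4)\le1+\epsilon$, we obtain
$$B_A\le(1+\epsilon)(\kappa u+2\eta).\tag{8}$$

### A.5 Proof of Theorem 4

A *partial concept* is a map $Z\to\{0,1,*\}$. A class of partial concepts shatters $T\subseteq Z$ if it realizes every pattern in $\{0,1\}^T$. The next lemma is due to Alon et al. [1]; we include their argument.

**Lemma 14.** *Suppose a class $\mathcal P$ of partial concepts on $n$ points shatters no set larger than $v$. Then there is a family of at most $(n+1)^{v\log_2(n+1)}$ binary functions such that each $h\in\mathcal P$ agrees with one of them wherever $h\ne*$.*

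*Proof.* Let $s(\mathcal P)\le(n+1)^v$ be the number of shattered sets, and let $\mathcal P_{z,y}=\{h\in\mathcal P:h(z)=y\}$. A set shattered by both $\mathcal P_{z,0}$ and $\mathcal P_{z,1}$ is still shattered by $\mathcal P$ after adding $z$. Hence $s(\mathcal P_{z,0})+s(\mathcal P_{z,1})\le s(\mathcal P)$.

Given $h$, scan the points in a fixed order. At $z$, predict the value $y$ that maximizes $s(\mathcal P_{z,y})$, breaking ties toward $0$. If $h(z)=1-y$, record a mistake, output $1-y$, and replace $\mathcal P$ by $\mathcal P_{z,1-y}$. Otherwise output $y$. Each mistake at least halves $s$, which remains positive because $h$ stays in the class. So there are at most $v\log_2(n+1)$ mistakes, and their positions determine the output. ∎

Let $\mathcal P$ consist of the partial concepts whose $0$-set and $1$-set are collapsed by some $\phi\in\Phi$. Collapse passes to subsets, and two copies of one input cannot be separated. Thus $\mathcal P$ shatters no set larger than $v$. Lemma 14 gives a fixed family of binary *tests*, of log-cardinality $O(v\log^2n)$.

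Fix $d=d_\phi$ and $C$ with $|C|\le j$. For each pair $c,c'\in C$, consider the open balls around $c$ and $c'$ of radius
$$t=\frac{(d(c,c')-\eta)_+}{2\lambda+2}.$$
If $t>0$, their diameters are at most $2t$ and their separation exceeds $d(c,c')-2t=2\lambda t+\eta$. If $t=0$, they are empty. So $\phi$ collapses them, and some test is $0$ on the first and $1$ on the second. At each $z$, this test names a winner among $c$ and $c'$.

We select a center by a minimum-distance tournament, as in [2]. At $z$, let the *score* of $c$ be the largest distance from $c$ to a center that beats it, or $0$ if there is none. Let $\pi z$ be a center of least score, with ties broken by index.

Let $c^*$ be a center nearest to $z$. If $c'$ beats $c^*$, then $z$ lies outside the corresponding ball around $c^*$. Hence the score of $c^*$ is at most $(2\lambda+2)d(z,C)+\eta$, and so is the score of $\pi z$. If $\pi z\ne c^*$, one of them beats the other, so their distance obeys the same bound. Therefore
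$$d(z,\pi z)\le(2\lambda+3)\,d(z,C)+\eta.$$

The map $\pi$ is determined by $C$, at most $j^2$ tests, and the weak ordering of the numbers $d(c,c')$ for $(c,c')\in C^2$. There are $\exp(O(j^2v\log^2n))$ possibilities. As $j\le4k$, the family $\{d_\phi:\phi\in\Phi\}$ has $(2\lambda+3,\eta,Q)$-codes with $Q$ an absolute multiple of $k\bar v\log^2n$.

For $\alpha=\epsilon/(4K_0(2\lambda+3))$, condition (4) follows from the assumed bound on $k$. Now (6), (7) and (8) prove the theorem. ∎

### A.6 Proof of Theorem 5

Here $U$ serves only as a ghost sample, and implicit constants may depend on $\lambda$. Put $\lambda'=2\lambda+1$. Let $\mathcal D$ consist of all truncations $\min\{d_\phi,\Theta\}$ with $\phi\in\Phi$ and $\Theta>0$.

*Approximate balls.* For $c\in Z$ and $t>0$, the encoder $\phi$ isolates the pair
$$T_0=\{z:d_\phi(z,c)>\lambda't+\eta\},\qquad T_1=\{z:d_\phi(z,c)\le t\}.$$
By Lemma 14, there is a fixed family $\mathcal E$ of subsets of $Z$, with $\log|\mathcal E|\lesssim v\log^2n$, such that for all $d\in\mathcal D$, $c$ and $t$, some $E_{c,t}\in\mathcal E$ satisfies
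$$\{d(\cdot,c)\le t\}\subseteq E_{c,t}\subseteq\{d(\cdot,c)\le\lambda't+\eta\}.$$
Indeed, the set obtained for $d_\phi$ works when $t<\Theta$, and we add $Z$ to $\mathcal E$ for the case $t\ge\Theta$.

*Codes.* Let $H=\operatorname{diam}_dZ$, which we may assume is positive. Use the radii $t_i=2^{-i}H$ for $0\le i\le\lceil\log_2(\lambda'n^4)\rceil$. Given $C$, let $\pi z$ be a center $c$ such that $z\in E_{c,t_i}$ with $i$ as large as possible, breaking ties by index. Then
$$d(z,\pi z)\le2\lambda'd(z,C)+\eta+n^{-4}H.$$
This map is determined by $C$ and $O(j\log n)$ members of $\mathcal E$. So $\mathcal D$ has $(2\lambda',\eta,Q)$-codes with $Q$ of order $\bar v\log^3n$. Take $\kappa=2\lambda'$ and $\alpha=1/(4K_0\kappa)$. The assumption on $k$ gives (4).

Now let $d=\min\{d_\phi,\gamma/L\}$ and $V=\operatorname{Var}_k(P_S)\le V_k(\phi,S)$. Let $A$ be the tuple from Lemma 2(1) for $P_S$, repeated twice. Then $M\le2V+2D+\eta$, so (6) gives
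$$B_A\lesssim Pd(\cdot,A)+V+\eta.$$
Since $P_Sd(\cdot,A)\le V$ and $H\le\gamma/L$, the theorem follows from (7) once we show
$$P_Ud(\cdot,A)\lesssim V+\eta+HQ/m.\tag{9}$$

*Fresh points are near the training centers.* For every $j\ge1$, apply (3), with failure probability $2^{-j}\delta$, to the indicators of complements of unions of at most $j$ members of $\mathcal E$. Solving the resulting inequality shows that each such union $E$ satisfies
$$P_U(E^c)\le2P_S(E^c)+O(jQ/m).$$

Let $(z,z^\circ)$ be an optimal coupling of $P_S$ and $\mu_A$, and put $q=d(z,z^\circ)$. Then $\mathbb Eq\le V$ and $\operatorname{Var}_k(\mu_A)\le3V$. Lemma 11 gives $C\subseteq A$ with $|C|\le j$ and $\mathbb E\,d(z^\circ,C)^2\lesssim kV^2/j$. Taking $E=\bigcup_{c\in C}E_{c,t}$ and using Markov's inequality,
$$P_U\{d(\cdot,A)>\lambda't+\eta\}\lesssim\Pr[q>t/2]+\frac{kV^2}{jt^2}+\frac{jQ}m.$$
With $j=1+\lfloor(V/t)\sqrt{km/Q}\rfloor$, the last two terms are $O\big((V/t)\sqrt{kQ/m}+Q/m\big)$.

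Integrate over $t\in[H/m,H]$, and bound the probability by $1$ for smaller $t$. This gives
$$P_Ud(\cdot,A)\lesssim\eta+V+V\log m\,\sqrt{kQ/m}+HQ/m,$$
which implies (9) by (4). ∎

### A.7 Proof of Theorem 8

We construct codes by leverage-score sampling of units, as in feature selection for clustering [5], combined with a median of means. Let $\theta=\epsilon/18$.

Fix $\phi=(a_ih_i)_i$ and a set $C$ of $j\le n$ centers. If $\operatorname{diam}_\phi Z=0$, a constant map suffices. Otherwise rescale $\phi$ so that this diameter is $1$. Put $d_i(z,z')=a_i\|h_i(z)-h_i(z')\|$, so that $d=d_\phi$ satisfies $d^2=\sum_id_i^2$. Discard the units with $d_i\equiv0$.

*Sampling probabilities.* Let $\Sigma_i$ be the Gram matrix of the vectors $(a_ih_i(c))_{c\in C}$. Put $\Sigma=\sum_i\Sigma_i$ and $\ell_i=\operatorname{tr}(\Sigma^+\Sigma_i)$. Then $\sum_i\ell_i\le j$ and $\Sigma_i\preceq\ell_i\Sigma$. Also put $\omega_i=n^{-2}\sum_{z,z'}d_i(z,z')^2$, so that $\sum_i\omega_i\le1$.

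Let $p_i$ be probabilities proportional to $\ell_i+\omega_i$. Then $p_i\ge(\ell_i+\omega_i)/(2j)$, and hence
$$\frac{d_i(c,c')^2}{p_i}\le2j\,d(c,c')^2\quad(c,c'\in C),\qquad\frac{d_i(z,z')^2}{p_i}\le2n^3\quad(z,z'\in Z).\tag{10}$$

*Comparing two centers.* Fix $z,c,c'$, and write $r=d(z,c)$ and $r'=d(z,c')$. For a random index $I\sim p$, the variable
$$Y=\big(d_I(z,c)^2-d_I(z,c')^2\big)/p_I$$
has mean $r^2-r'^2$. By the triangle inequality for $d_i$, then (10), then Minkowski's inequality,
$$\mathbb EY^2\le\sum_i\frac{d_i(c,c')^2}{p_i}\big(d_i(z,c)+d_i(z,c')\big)^2\le2j(r+r')^4.$$
By Chebyshev's inequality, the mean of a batch of $\lceil8j/\theta^2\rceil$ independent copies has error at most $\theta(r+r')^2$ with probability at least $3/4$.

Take the median of $N$ batch means, where $N$ is the least odd integer above $24\log n$. It exceeds this error with probability at most $e^{-N/8}<n^{-3}$. Hence one choice of $O(j\theta^{-2}\log n)$ sampled units works for all triples $(z,c,c')$.

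For each sampled unit, round the table $d_i^2/p_i$ up to multiples of $\beta^2$, where $\beta=n^{-4}/3$. This moves each median by at most $\beta^2$. Say that $c$ *beats* $c'$ at $z$ if the resulting median is nonpositive. In that case $r^2-r'^2\le\theta(r+r')^2+\beta^2$. Considering separately $r+r'\ge\beta$ and $r+r'<\beta$, we get $r-r'\le\theta(r+r')+\beta$, that is,
$$r\le\frac{1+\theta}{1-\theta}\,r'+\frac\beta{1-\theta}.\tag{11}$$

*Selecting a center.* The median is antisymmetric in $(c,c')$. So each center beats itself, and in every pair at least one center beats the other. Let $\pi z$ be a center that beats the most centers, with ties broken by index.

Then $\pi z$ reaches every center in at most two steps. Indeed, a center not so reached would beat itself and everything that $\pi z$ beats, contradicting maximality. Applying (11) twice gives
$$d(z,\pi z)\le(1+6\theta)\,d(z,C)+n^{-4}.$$

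*Counting.* By (10), a rounded table is determined by the trace of one set $\{a\|h(x)-h(x')\|>t\}$ on the $n^{O(1)}$ triples $(z,z',\beta\sqrt l)$, where $l$ is an integer in $[0,2n^3/\beta^2]$. By Sauer's lemma, there are $\exp(O(v\log n))$ such tables. The map $\pi$ is determined by $C$ and the list of tables.

We therefore have $(1+\epsilon/3,0,Q)$-codes with $Q$ an absolute multiple of $\epsilon^{-2}\bar v\log^2n$. Apply (6), (7) and (8) with $\epsilon/3$ in place of $\epsilon$. Condition (4) follows from the assumed bound on $k$, and $(1+\epsilon/3)^2\le1+\epsilon$. ∎

### A.8 Lower Bounds and Examples

**Proof of Theorem 6.** Take a finite set $T$ with $|T|\ge m^2/\zeta$, all of whose partitions are collapsed. Let the inputs be uniform on $T$, with label $1$ throughout. Let $T_1$ be the set of training inputs and $T_0=T\setminus T_1$. The rule picks an encoder $\phi$ that collapses this partition, and numbers $\gamma,s$ with
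$$\lambda\max_i\operatorname{diam}_\phi T_i+\eta<\gamma<s<\operatorname{sep}_\phi(T_0,T_1).$$
It outputs $f_1(z)=s-\operatorname{dist}(z,\phi(T_1))$ and $f_2=0$.

The margins are $1$-Lipschitz. The margin of label $1$ equals $s$ on $T_1$ and is negative on $T_0$. So $\hat R_\gamma=0$ and $R_\mu\ge1-m/|T|$. With probability at least $1-m^2/|T|$, all inputs of $U$ lie in $T_0$. A $k$-variance is at most the diameter of the support, which gives the last inequality.

For the isolation dimension, use the same construction with $\operatorname{diam}_\phi T_1$ in place of the maximum. ∎

**Proof of Proposition 9.** In both cases, the inputs are uniform on a set of at least $2m$ points and all labels are $1$. The encoder maps this set into $2j$ points at mutual distance $1$, and training inputs share no image with the other inputs.

The head $f_1(z)=\frac34-\operatorname{dist}(z,\phi(S))$, $f_2=0$ then has $\hat R_{1/2}=0$ and $R_\mu\ge1/2$. Any measure with masses $q_1,\dots,q_{2j}$ on those points has
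$$\operatorname{Var}_k\le\tfrac12\sum_i\sqrt{2q_i/k}\le\sqrt{j/k}.$$
It remains to construct the encoders.

(1) Let $\mathcal X$ be the edge set of the complete bipartite multigraph on two countably infinite vertex sets, with every edge repeated $v$ times. Place the vertices at mutual distance $1$ in Hilbert space. Let $\Phi$ consist of all maps that send each edge to one of its endpoints.

A partition into two nonempty parts is collapsed at $\lambda=1$ only if the parts are mapped to two distinct single vertices. Suppose all partitions of $T$ are collapsed and $|T|\ge2v+3$. Separating one edge from the rest shows that the other edges, at least $2v+2$ in number, share a vertex $o$. Split these edges into two parts of size at least $v+1$. Each part contains two nonparallel edges, so its only common endpoint is $o$. The two parts cannot be mapped to distinct vertices, a contradiction. Hence $\operatorname{cdim}_1(\Phi)\le2v+2$.

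For the distribution, use the $j^2v\ge2m$ edges between the first $j$ vertices on each side. The rule sends training edges to their left endpoints and all other edges to their right endpoints.

(2) Choose distinct points $q_1,\dots,q_j$ on the unit circle, and use the $jv\ge2m$ inputs $(q_a,e_i)\in\mathbb R^2\times\mathbb R^v$, where the $e_i$ are the standard basis vectors. For $I\subseteq[v]$ and large $N$, the unit
$$(q,x)\mapsto2^{-1/2}\Big(N(\langle q_a,q\rangle-1)+\sum_{i\in I}x_i\Big)_+$$
equals $2^{-1/2}$ on $\{(q_a,e_i):i\in I\}$ and vanishes on the other inputs. For each $a$, the rule uses one such unit for the training inputs of that group and one for the remaining inputs. ∎

**Proof of Proposition 10.** (1) Suppose $\phi$ collapses two nonempty sets $T_0,T_1$ with $\lambda=2$. Choose $x_i\in T_i$, and let the probe be the signed distance to the hyperplane bisecting $\phi(x_0)$ and $\phi(x_1)$. Its margin on $T_0\cup T_1$ is at least
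$$\tfrac12\operatorname{sep}_\phi(T_0,T_1)-\max_i\operatorname{diam}_\phi T_i>\eta/2.$$
Constant labelings are realized by the bias alone.

(2) A map of distortion at most $\beta$ changes any ratio of distances by a factor of at most $\beta$, and it preserves which distances are zero. So if $\psi\circ\phi$ collapses or isolates a partition at ratio $\beta\lambda$, then $\phi$ does so at ratio $\lambda$. ∎
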